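# The Price of HOPE: A Sharp Trade-off between Hankel Rank and Stability in the Sampling Period

Claude

*Autonomous unpublished manuscript*

## Abstract

The HOPE parameterization of state-space models (SSMs) aims at three properties: a high numerical Hankel rank, stability under perturbation, and non-decaying memory. Its stability theorem leaves out one trainable parameter, the sampling period $\Delta t$. We show that, for single-input/single-output systems, rank and stability conflict once $\Delta t$ is included.

Fix $\epsilon\in(0,1)$ and require the relative sensitivity to $\ln\Delta t$ to be at most $K$. As $n,K\to\infty$, the largest $\epsilon$-rank of an $n$-state HOPE system is $(1+o(1))\,n\Psi(K/(\epsilon n))$ for an explicit function $\Psi$. Linear rank therefore forces linear sensitivity. For fixed $K\ge3$, the largest rank is $\Theta(\ln n)$, although a diagonal system has full rank at $K=2$. For $K\ge(\ln n)^6$, we find the exact asymptotic trade-off for every list of real poles, and HOPE's is the worst of them. Finally, for arbitrary poles, we prove that a system whose memory occupies a single time scale needs sensitivity at least of order $\epsilon r/\ln r$ to have $\epsilon$-rank $r$.

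## 1 Introduction

An SSM layer consists of continuous-time linear, time-invariant (LTI) systems
$$
\mathbf x'(t)=\mathbf A\mathbf x(t)+\mathbf Bu(t),\qquad y(t)=\mathbf C\mathbf x(t)+\mathbf Du(t),
$$
each discretized with a trainable sampling period $\Delta t$. Yu, Mahoney and Erichson [1] measure the expressiveness of such a system by the numerical rank of its Hankel operator. They observe that high-rank diagonal systems tend to be sensitive to their poles. Their remedy, HOPE, replaces $(\mathbf A,\mathbf B,\mathbf C)$ by $n$ Markov parameters $\mathbf h_j$, with transfer function
$$
G(s)=\mathbf D+\sum_{j=0}^{n-1}\mathbf h_j\Big(\frac{1-s}{1+s}\Big)^{j+1}. \tag{1}
$$
They prove that random Markov parameters give a high rank, and that $G$ is $\sqrt n$-Lipschitz in $\mathbf h$ at every $\mathbf h$. This suggests that rank and stability have been decoupled.

However, the layer applies $G(s/\Delta t)$. It still has a trainable pole, of multiplicity $n$, and the stability theorem holds that pole fixed. Can the theorem be extended to $\Delta t$, perhaps with a better initialization or a better parameterization?

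We determine how far this is possible. The Hankel singular values do not depend on $\Delta t$, yet they bound from below the speed at which $\Delta t$ moves the system. Both quantities are properties of the transfer function, so no reparameterization of $(\mathbf A,\mathbf B,\mathbf C)$ affects the bound. One can slow down $\Delta t$ itself, but that amounts to reducing its learning rate.

**Related Work.** The closest results are Theorems 2–4 of [1]. Gradients with respect to the sampling period are compared between Mamba and S4D in [2], and convergence under refinement of the time grid is studied in [3]. The variation of a transfer function measures frequency bias in [4]. The number of states needed for long memory is bounded in [5, 6], and the spacing of decay rates is studied in [7]. We know of no earlier trade-off between Hankel rank and sensitivity to $\Delta t$.

Mathematically, our upper bounds are weighted Jackson-type inequalities. Babenko [8] found the sharp polynomial approximation error for analytic functions with bounded derivative on the disk. Pekarskii [9] proved that $f'\in H^1$ gives a rational approximation error $O(1/k)$ in degree $k$. Together with a tail estimate, his theorem is another route to the order of magnitude in Theorem 1(a). It does not give the sharp constant or the exact trade-off for prescribed poles.

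Our proofs use several classical devices. We restrict a Hankel operator to the multiples of a Blaschke product, as in [10]. We use extensions with a small $\bar\partial$-derivative, in the manner of Dyn'kin [11]. We also use equal-mass discretization of potentials and interpolation with prescribed poles. Geometrically spaced nodes go back at least to Newman [12].

**Contributions.**

1. For arbitrary stable poles, we bound the numerical rank by the sensitivity to $\Delta t$ times a logarithmic range of time scales. The leading constant $1/\pi$ is sharp (Theorem 1).
2. We prove a bound, sharp up to a constant factor, that involves only rank, sensitivity, and the shape of the memory (Theorem 2).
3. For every list of real poles and every sensitivity budget of at least $(\ln n)^6$, we find the largest $\epsilon$-rank up to a factor $1+o(1)$ and construct systems that attain it (Theorem 3). For HOPE, we obtain a closed form for all budgets that tend to infinity (Theorem 4).

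## 2 Preliminaries

A *system* is a nonconstant, proper, scalar rational function $G$ with poles in the open left half-plane. Its impulse response $h$ has Laplace transform $G-G(\infty)$. Its Hankel operator acts on $L^2(0,\infty)$ with kernel $h(t+t')$ and has singular values $\sigma_1\ge\sigma_2\ge\cdots$. As in [1], we set
$$
\operatorname{rank}_\epsilon(G)=\#\{j:\sigma_j>\epsilon\sigma_1\}
$$
and measure perturbations in the supremum norm $\|\cdot\|_\infty$ on the imaginary axis.

We use the following standard facts [13, 14]. A system with $n$ states has at most $n$ nonzero singular values, and
$$
\sigma_1\le\|G\|_\infty,\qquad \|G-G(\infty)\|_\infty\le2\sum_j\sigma_j,\qquad \sum_j\sigma_j^2=\int_0^\infty t|h(t)|^2dt. \tag{2}
$$
A *Blaschke product* of degree $k$ is an all-pass system $\prod_{j=1}^k(s-p_j)/(s+\bar p_j)$ with $\operatorname{Re}p_j>0$. It has $\sigma_1=\dots=\sigma_k=1$.

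Under the bilinear discretization used in [1], the sampling period acts by $G(s)\mapsto G(s/\Delta t)$. We define the absolute and relative sensitivities by
$$
S(G)=\Big\|\frac{\partial\,G(\cdot/\Delta t)}{\partial\ln\Delta t}\Big\|_\infty=\sup_{\omega\in\mathbb R}|\omega G'(i\omega)|,\qquad \kappa(G)=\frac{S(G)}{\sigma_1}.
$$
Neither depends on $\Delta t$ or $\mathbf D$. It is convenient to write
$$
N_\lambda(G)=\#\{j:\sigma_j>S(G)/\lambda\},\qquad\text{so that}\qquad \operatorname{rank}_\epsilon(G)=N_{\kappa(G)/\epsilon}(G).
$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 The Missing Parameter: Hankel Singular Values and the Sampling Period

### 3.1 High-Rank Systems Are Sensitive to $\Delta t$

Our first bound allows complex and repeated poles.

**Theorem 1.** Let $G$ have $n$ states, and suppose that the moduli of its poles lie within a factor $T$ of one another. For a suitable absolute constant $C$, put
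$$
\Lambda(\lambda)=\frac{\lambda+C}{\pi}\Big(\ln T+2\ln\Big(2+\frac n{\lambda+1}\Big)+C\Big).
$$

(a) For every $\lambda>0$, we have $N_\lambda(G)\le\Lambda(\lambda)$.

(b) Let $0<\gamma\le1$ and $m=\max_{0\le t\le\gamma}\|G(e^t\,\cdot)-G\|_\infty$. At most $\Lambda(1/\gamma)$ singular values exceed $2m$.

(c) For every $\Omega>0$, the diagonalizable system
$$
\prod_{j=1}^n\frac{s-e^{\pi j/\Omega}}{s+e^{\pi j/\Omega}}
$$
has $\kappa\le\Omega+1$, and it has $n=1+(\Omega/\pi)\ln T$ singular values equal to one.

The proof is in Appendix B. Letting $n\to\infty$ in (c) shows that the factor $(\lambda+C)/\pi$ cannot be replaced by anything below $(\lambda-1)/\pi$. Part (b) shows that the effect persists for finite changes of $\Delta t$.

HOPE has $T=1$, so $N_\lambda$ can be proportional to $n$ only if $\lambda$ is at least proportional to $n$. By [1, Theorem 3], the i.i.d. initialization considered there almost surely has $(\epsilon/\sqrt{\ln n})$-rank of order $n$. That guarantee therefore forces $\kappa$ to be at least of order $n/\sqrt{\ln n}$.

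In contrast, part (c) with $\Omega=1$ gives a diagonal system with full rank and $\kappa\le2$. It pays for this with an exponentially wide range of time scales.

### 3.2 Rank, Stability, and Non-decaying Memory Cannot Coexist

Such a payment is necessary for every system. Define
$$
\mu(G)=\frac{\|h\|_2\,\|th\|_2}{\int_0^\infty t|h(t)|^2dt}\ \ge1 .
$$
This number is invariant under rescaling of time, and it is bounded for a memory that stays level in a window and then fades. Specifically, suppose that $|h(t)|\le Ae^{-t/L}$ for all $t$, and that the mean of $|h|^2$ on $[0,L]$ is at least a fixed fraction of $A^2$. Then $\mu=O(1)$, however large $L$ is.

**Theorem 2.** (a) For every system $G$ and every $\lambda\ge1$,
$$
N_\lambda(G)\le C\lambda\ln\big(2\lambda\mu(G)\big).
$$

(b) For all $\lambda,\mu_0\ge C$, there is a system with $\mu(G)\le\mu_0$ and $N_\lambda(G)\ge c\lambda\ln(\lambda\mu_0)$.

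The proof is in Appendix C. Neither the poles nor the number of states appears in the bound. We always have $\kappa\ge1/\pi$, by (5) below, so we may take $\lambda=\pi\kappa/\epsilon$. A system of $\epsilon$-rank $r$ therefore satisfies
$$
\kappa(G)\ge\frac{c\,\epsilon\,r}{\ln(2r\mu(G))}.
$$

## 4 The Exact Trade-off: HOPE among the Real-Pole Models

For positive numbers $a=(a_1,\dots,a_n)$, with repetitions allowed, let
$$
\mathcal R(a)=\Big\{p(s)\Big/\prod_{j}(s+a_j):\ \deg p\le n\Big\}.
$$
By (1), HOPE is exactly $\mathcal R(1,\dots,1)$. The HiPPO-LegS state matrix corresponds to $a_j=j$. The best rank available under a sensitivity budget $K$ is
$$
R_a(K,\epsilon)=\max\{\operatorname{rank}_\epsilon(G):\ G\in\mathcal R(a),\ \kappa(G)\le K\}.
$$
Define
$$
\tau(x)=\sum_{j=1}^n\operatorname{sech}(x-\ln a_j),\qquad W_a(\lambda)=\frac1\pi\int_{\mathbb R}\min\{\tau(x),\lambda\}\,dx .
$$
The function $\tau$ is the group delay, with respect to $x=\ln\omega$, of the all-pass system with these poles. Its integral is $\pi n$.

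**Theorem 3.** Fix $\epsilon\in(0,1)$. As $n\to\infty$, uniformly in $a\in(0,\infty)^n$ and $K\ge(\ln n)^6$,
$$
R_a(K,\epsilon)=(1+o(1))\,W_a(K/\epsilon).
$$

The proof is in Appendix D. The formula says that the poles supply $\tau(x)/\pi$ states per unit of log-frequency, and that stability allows at most $K/(\pi\epsilon)$ of them to be used. HOPE puts all its states at one location, so it loses the most to this cap. Let
$$
\Psi(u)=\frac2\pi\Big(\arcsin u+u\operatorname{arccosh}\frac1u\Big)\quad(0<u\le1),\qquad \Psi(u)=1\quad(u\ge1).
$$

**Theorem 4.** Fix $\epsilon\in(0,1)$, and let $R_{\rm HOPE}=R_{(1,\dots,1)}$.

(a) If $n\to\infty$ and $K\to\infty$, at any relative rate, then
$$
R_{\rm HOPE}(K,\epsilon)=(1+o(1))\,n\,\Psi\Big(\frac K{\epsilon n}\Big).
$$

(b) For each fixed $K\ge3$, we have $R_{\rm HOPE}(K,\epsilon)=\Theta(\ln n)$.

(c) For all $a$ and $\lambda$, we have $W_a(\lambda)\ge n\Psi(\lambda/n)$. Hence $R_a\ge(1-o(1))R_{\rm HOPE}$ throughout the range of Theorem 3.

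The proof is in Appendix E. The limiting trade-off takes the following values.

| Budget $K/(\epsilon n)$ | 0.01 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| Largest $\operatorname{rank}_\epsilon/n$ for HOPE | 0.04 | 0.25 | 0.49 | 0.75 | 1 |

These are maxima over all Markov parameters, so they apply at initialization and at every step of training.

## 5 Conclusion

The stability theorem of [1] cannot be extended to the sampling period without giving up rank, and Theorem 4 gives the exact asymptotic rate of exchange. Spreading real poles improves that rate according to Theorem 3. Theorem 2 limits what any choice of poles can achieve when the memory occupies a single time scale. These statements concern the transfer function in the norm used by [1]. We make no claim about accuracy on particular tasks, and we leave open the exact trade-off for prescribed complex poles.

# Appendix

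Appendix A develops the two tools behind all our upper bounds. Appendices B–E prove Theorems 1–4 in order.

## A Hankel singular values on a strip

The substitution $s=e^z$, with $z=x+iy$, maps the strip $|y|<\pi/2$ onto the right half-plane. We call $d=\pi/2-|y|$ the *depth* of $z$. We regard Blaschke products as functions of $z$, and a prime on them means $d/dz$. Put
$$
g(z)=G(e^z),\qquad g_\pm(x)=g(x\pm i\pi/2),\qquad \bar\partial=\partial_x+i\partial_y .
$$
In formulas on the strip, $g_\pm$ means $g_+(x)$ for $y>0$ and $g_-(x)$ for $y<0$.

Write $S=S(G)$ and $Q(s)=sG'(s)$. Since $g'(z)=Q(e^z)$, the maximum principle gives
$$
|g'|\le S,\qquad |g_+-g_-|\le\pi S. \tag{3}
$$
Define $G^\sharp(s)=\overline{G(-\bar s)}$ and $g^\sharp(z)=G^\sharp(e^z)$. Then $g^\sharp=\bar g$ on both boundary lines, and $(g^\sharp)'(z)=Q^\sharp(e^z)$.

**Lemma 1.** Let $G$ be a constant plus the Laplace transform of an integrable function. Let $b$ be a Blaschke product of degree $k$. Let $E$ be bounded and Lipschitz on each of the half-strips $y>0$ and $y<0$, with $|\bar\partial E|\le m(d)$ almost everywhere. Then
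$$
\sigma_{k+1}\le\sup_{d=0}|E-\bar gb|+\int_0^{\pi/2}m(t)\,dt+\frac12\sup_x|E(x+i0)-E(x-i0)|. \tag{4}
$$

*Proof.* Denote Laplace transforms by hats. Plancherel's theorem gives
$$
\iint\overline{h(t+t')}u(t)v(t')\,dt\,dt'=\frac1{2\pi}\int(\bar G\,\hat u\,\hat v)(i\omega)\,d\omega .
$$
The constant term of $G$ contributes nothing, since $\int\hat u\hat v\,d\omega=0$.

The condition $\hat u\in bH^2$ has codimension $k$, and strictly proper stable rational functions are dense in $H^2$. By the min–max principle, it suffices to bound $|\int\bar GbF\,d\omega|$ for stable rational $F=O(s^{-2})$ with $\int|F(i\omega)|d\omega\le1$.

Set $\Phi(z)=e^zF(e^z)$, which is $O(e^{-|x|})$. Up to a unimodular factor, the integral is the difference between the integrals of $\bar gb\Phi$ over the top and bottom lines.

By the three-lines theorem, $I(y)=\int|\Phi(x+iy)|dx$ is convex. Hence $I(y)+I(-y)\le1$. Replacing $\bar gb$ by $E$ on the boundary costs the first term of (4). Now integrate $\bar\partial(E\Phi)=\Phi\,\bar\partial E$ over each half-strip. The area integrals cost the second term, and the two integrals over the central line cost the third. ∎

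Taking $b=1$ and $E=\bar g_\pm$, and using (3), gives
$$
\sigma_1\le\pi S. \tag{5}
$$

We will use the identity
$$
\int_{\mathbb R}\ln\frac{\cosh u+\cos\alpha}{\cosh u+\cos\beta}\,du=\beta^2-\alpha^2\qquad(0\le\alpha,\beta\le\pi). \tag{6}
$$
It follows by differentiating in $\alpha$, since $\int du/(\cosh u+\cos\alpha)=2\alpha/\sin\alpha$.

The Blaschke factor with a real zero $z=t$ is $\tanh((z-t)/2)$. Its modulus is $e^{-\ell_d(x-t)}$, where
$$
\ell_d(u)=\operatorname{artanh}\frac{\sin d}{\cosh u}.
$$
This kernel increases with $d$ and decreases with $|u|$. By (6) and the convexity of $\operatorname{artanh}$,
$$
\int\ell_d(u)\,du=\pi d,\qquad \frac{\sin d}{\cosh u}\le\ell_d(u)\le\frac{\operatorname{artanh}(\sin d)}{\cosh u}. \tag{7}
$$
For $|u|\ge1$, the kernel is comparable to $e^{-|u|}\sin d$, uniformly in $d$.

On the boundary, any Blaschke product satisfies $|b'|=\lim_{d\to0}(-\ln|b|)/d$. If its zeros $t_j$ are real, this equals $\sum_j\operatorname{sech}(x-t_j)$.

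**Lemma 2.** For every compact interval $I$ and every $\Omega\ge2$, there is a Blaschke product $b$ of degree at most $\Omega|I|/\pi+C\Omega$ such that
$$
|b|\le e^{-(\Omega-2)\min(d,1)}\qquad\text{whenever }x\in I.
$$

*Proof.* First place zeros at all points of $(\pi/\Omega)\mathbb Z$. For $d\le1$, comparison of the sum with an integral gives
$$
\sum_t\ell_d(x-t)\ge\Omega d-\ell_d(0)\ge(\Omega-2)d.
$$
Monotonicity in $d$ handles $d>1$.

Next, enlarge $I$ by one on each side. Delete the zeros outside the enlarged interval, and add $\lceil C\Omega\rceil$ zeros at each of its endpoints. Since $\ell_d(u)\asymp e^{-|u|}\sin d$ for $|u|\ge1$, the sum does not decrease for $x\in I$. ∎

## B Proof of Theorem 1

We extend $\bar g$ vertically near the poles and analytically far from them. The Blaschke product then only has to cover a bounded interval.

*Part (a).* Rescale so that the moduli of the poles lie in $[1,T]$. Let $\Omega\ge8$ and $X=\ln(2+32n/\Omega)$.

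The function $Q^\sharp$ has at most $2n$ poles $p$, counted with multiplicity, all in the right half-plane. Multiplying by their Blaschke product and applying the maximum principle gives
$$
\ln\frac{|Q^\sharp(s)|}S\le\frac12\sum_p\ln\Big(1+\frac{4\operatorname{Re}s\operatorname{Re}p}{|s-p|^2}\Big)\le\sum_p\frac{2d\,|s||p|}{|s-p|^2}.
$$
For $x\notin[-X,\ln T+X]$, the right side is at most $16nde^{-X}\le\Omega d/2$. Integrating vertically from the boundary, we find for these $x$ that
$$
|g^\sharp-\bar g_\pm|\le Sd\,e^{\Omega d/2}.
$$

Let $I=[-X-1,\ln T+X+1]$, and take $b$ from Lemma 2. Let $\chi(x)$ equal $0$ on $[-X,\ln T+X]$, equal $1$ outside $I$, and be linear in between. Set
$$
E=b\,[(1-\chi)\bar g_\pm+\chi g^\sharp].
$$
This function is bounded and Lipschitz on each half-strip, and it equals $\bar gb$ on the boundary. Its $\bar\partial$-derivative vanishes for $x\notin I$, and
$$
|\bar\partial E|\le S\,(1+de^{\Omega d/2})\,e^{-(\Omega-2)\min(d,1)}.
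$$
Its jump across the central line is at most $\pi Se^{2-\Omega}$. Since $1-\pi/4>1/5$, Lemma 1 gives
$$
\frac{\sigma_{\deg b+1}}S\le\frac1{\Omega-2}+\frac1{(\Omega/2-2)^2}+Ce^{-\Omega/5}\le\frac1\Omega+\frac{C_0}{\Omega^2}
$$
for an absolute constant $C_0\ge8$. With $\Omega=\lambda+C_0$, the right side is at most $1/\lambda$. Lemma 2 gives $\deg b\le\Lambda(\lambda)$.

*Part (b).* Put $G_\gamma(s)=\gamma^{-1}\int_0^\gamma G(e^ts)\,dt$. Then $\|G-G_\gamma\|_\infty\le m$, and
$$
sG_\gamma'(s)=\frac{G(e^\gamma s)-G(s)}\gamma
$$
is a stable rational function with at most $2n$ poles and norm at most $m/\gamma$. These poles lie in an annulus of ratio at most $eT$, and $G_\gamma$ is analytic off that annulus, including at $0$ and $\infty$.

The proof of (a) used only these properties. After enlarging $C$, it shows that at most $\Lambda(1/\gamma)$ singular values of $G_\gamma$ exceed $m$. Weyl's inequality and (2) give the claim for $G$.

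*Part (c).* The system is a Blaschke product with distinct real poles, and
$$
S=\sup_x\sum_j\operatorname{sech}(x-\pi j/\Omega)\le1+\frac\Omega\pi\int\operatorname{sech}=\Omega+1. \qquad∎
$$

## C Proof of Theorem 2

*Part (a).* Assume $G(\infty)=0$, and rescale time so that $\|h\|_2=\|th\|_2=A$. We first bound $A$.

Splitting $\|h\|_1$ at $t=1$ gives $\|G\|_\infty\le2A$. On the imaginary axis, we also have $\int|G|^2=\int|G'|^2=2\pi A^2$ and $|G'(i\omega)|\le S/|\omega|$. Apply Plancherel's theorem, split the integral at $|\omega|=\omega_0$, and use Cauchy–Schwarz on each piece:
$$
\frac{A^2}\mu=\int t|h|^2dt\le\frac1{2\pi}\int|G||G'|\,d\omega\le2A^2\sqrt{\omega_0}+\frac{AS}{\sqrt{\omega_0}}.
$$
The choice $\sqrt{\omega_0}=1/(4\mu)$ yields $A\le8\mu^2S$.

Cauchy–Schwarz also gives $|G(i\omega)-G(0)|\le A\sqrt{2\pi|\omega|}$ and $|G(s)|\le A/\sqrt{2\operatorname{Re}s}$. By (3), the latter implies
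$$
|g_\pm(x)|\le Sd+\frac A{\sqrt{2e^x\sin d}}\qquad(0<d\le\pi/2).
$$
Take $d=1/(16\lambda)$ and $X=\ln(C\mu^4\lambda^3)$. Then $g_\pm$ is within $S/(8\lambda)$ of $0$ for $x\ge X$, and within $S/(8\lambda)$ of $G(0)$ for $x\le-X$.

Take $b$ from Lemma 2 for $I=[-X,X]$. Set $E=b\,\bar g_\pm(x^*)$, where $x^*$ is the point of $I$ nearest to $x$. The boundary error is at most $S/(4\lambda)$, and so is the jump outside $I$. Lemma 1 gives
$$
\sigma_{\deg b+1}\le S\Big(\frac1{4\lambda}+\frac1{\Omega-2}+Ce^{-\Omega}+\frac1{8\lambda}\Big).
$$
For $\Omega$ a large constant multiple of $\lambda$, this is at most $S/\lambda$, and $\deg b\le C\lambda\ln(2\lambda\mu)$.

*Part (b).* Let $\Omega=\lambda/2\ge4$ and $P\ge1$. Let $b$ have a zero at each $t\in(\pi/\Omega)\mathbb Z\cap[-\ln P,\ln(\Omega P)]$. Its degree satisfies $k\ge(\Omega/\pi)\ln(\Omega P^2)-1$. Define
$$
G=\frac2{s+1}+\frac2\Omega(b-1).
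$$
The first summand has Hankel rank one and $\sigma_1=S=1$. Hence $S(G)<4$, $\sigma_1(G)\ge1/2$, and $\sigma_{k-1}(G)\ge2/\Omega>S(G)/\lambda$. Thus $N_\lambda(G)\ge k-1$.

It remains to bound $\mu$. Write $b=b_1\cdots b_k$. The terms of $b-1=\sum_jb_1\cdots b_{j-1}(b_j-1)$ are orthogonal in $H^2$. The impulse response of $b$ therefore has squared norm $2\sum_te^t\le C\Omega^2P$, and $\|h\|_2^2\le CP$.

Moreover, $|G'(i\omega)|\le2+(4/\Omega)\sum_te^{-t}\le CP$ and $|G'(i\omega)|\le4/|\omega|$. So $\|th\|_2^2\le CP$. By (2), $\int t|h|^2\ge1/4$. Hence $\mu\le CP$, and we take $P=\mu_0/C$. ∎

## D Proof of Theorem 3

We proceed in three steps.

1. We construct Blaschke products with a prescribed group delay, and we separate crowded poles from sparse ones.
2. We use a product with delay slightly above $\min(\tau,\lambda)$ in Lemma 1 to obtain the upper bound.
3. We approximate a product with delay slightly below $\min(\tau,\lambda)$ within $\mathcal R(a)$ to obtain the lower bound.

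Throughout, $\lambda$ exceeds a large absolute constant and $\lambda\ge(\ln n)^5$. We set
$$
\delta=\lambda^{-1/2},\qquad J=\lambda^{3/4},\qquad M=\lambda^{7/8},\qquad W=W_a(\lambda).
$$
Since $\delta J=\lambda^{1/4}$ and $n\le e^{\lambda^{1/5}}$, a factor $e^{-c\delta J}$ absorbs any fixed power of $n\lambda$.

**Lemma 3.** Let $v:\mathbb R\to[0,\lambda]$ be integrable and $\lambda$-Lipschitz. There is a Blaschke product $b_v$, of degree between $\frac1\pi\int v-2$ and $\frac1\pi\int v$, with the following properties.

(i) For $d\le\delta/2$, we have $\big|\ln|b_v|+d\,v(x)\big|\le CJd$.

(ii) Its zeros are simple and have the form $\xi\pm i(\pi/2-\delta)$ with $\xi\in\operatorname{supp}v$. At each of them, $|b_v'|\ge e^{-\delta(v(\xi)+CJ)}$.

*Proof.* Let $V(x)=\frac1{2\pi}\int_{-\infty}^xv$. For each positive integer $j$ in the range of $V$, let $\xi_j$ be the first point where $V=j$. Define
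$$
b_v(z)=\prod_j\beta(z-\xi_j),\qquad \beta(z)=\frac{\cosh z-\sin\delta}{\cosh z+\sin\delta}.
$$
The function $\beta$ is a Blaschke product of degree two, with zeros $\pm i(\pi/2-\delta)$. At a point with real part $u$ and depth $d\le\delta$, the value of $-\ln|\beta|$ is
$$
L_d(u)=\frac12\ln\frac{\cosh u-\cos(\delta+d)}{\cosh u-\cos(\delta-d)}+\frac12\ln\frac{\cosh u+\cos(\delta-d)}{\cosh u+\cos(\delta+d)}.
$$
In each fraction, the numerator exceeds the denominator by $2\sin d\sin\delta$. Hence $L_d$ decreases with $|u|$ and satisfies $L_d(u)\le4d\delta/u^2$. By (6), $\int L_d=2\pi d$. Splitting at $|u|=\sqrt\delta$ and using $\lambda\sqrt\delta=J$, we obtain
$$
\Big|\int L_d(x-\xi)\,dV(\xi)-d\,v(x)\Big|\le CJd\qquad(d\le\delta). \tag{8}
$$

The counting function of the $\xi_j$ is $\lfloor V\rfloor$. Integration by parts shows that $\sum_jL_d(x-\xi_j)$ differs from the integral in (8) by at most $2L_d(0)$. For $d\le\delta/2$, this is at most $Cd/\delta\le CJd$, which proves (i).

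For (ii), the vanishing factor has a derivative of modulus $\frac12\cot\delta\ge1$. For each other point $\xi_j$, consider the adjacent cell of unit $dV$-mass on the side facing $\xi$. By monotonicity, $L_\delta(\xi-\xi_j)$ is at most the integral of $L_\delta(\xi-\cdot)\,dV$ over that cell. The cells are disjoint, so (8) with $d=\delta$ completes the proof. ∎

Let $\mathcal H=\{x:\tau(x)>M\}$. Call $a_j$ *heavy* if $\ln a_j\in\mathcal H$, and *light* otherwise. Let $B$ be the Blaschke product with zeros $z=\ln a_j$. Write $B=B_1B_2$ and $\tau=\tau_1+\tau_2$, where the index 1 refers to heavy poles and the index 2 to light ones.

Put $w=\min(\tau_1,\lambda)$. This function is $\lambda$-Lipschitz because $|\tau_1'|\le\tau_1$. Let $U_0$ and $U$ be the closed neighborhoods of $\mathcal H$ of radii $\ln\lambda$ and $\ln\lambda+1$. Each component of $U$ has length at least one.

**Lemma 4.** We have $\tau_2\le CM$ everywhere, and $\tau_1(x)\le4Me^{-\operatorname{dist}(x,\mathcal H)}$ for $x\notin\mathcal H$. Moreover,
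$$
J|U|\le C\lambda^{-1/8}(\ln\lambda)\,W,\qquad W\le\deg B_2+\frac1\pi\int w\le(1+C\lambda^{-1/8})W.
$$

*Proof.* If a unit interval contains $m$ light points $\ln a_j$, then $m\operatorname{sech}1\le M$. Summing over unit intervals gives $\tau_2\le CM$. It follows that
$$
\min(\tau,\lambda)\le\tau_2+w\le\min(\tau,\lambda+CM),
$$
and integration gives the last claim.

Let $x\notin\mathcal H$, and let $x_0\le x$ be the nearest point of $\overline{\mathcal H}$ on the left, if there is one. Then $\tau(x_0)=M$. Each heavy point $t<x$ satisfies $t\le x_0$, so $\operatorname{sech}(x-t)\le2e^{-(x-x_0)}\operatorname{sech}(x_0-t)$. Summing, and arguing likewise on the right, gives the bound on $\tau_1$.

Finally, take a maximal $1$-separated subset of $\mathcal H$. Since $|\tau'|\le\tau$, we have $\min(\tau,\lambda)\ge M/2$ within distance $1/2$ of each of its points. It therefore has at most $2\pi W/M$ points. The intervals of radius $\ln\lambda+2$ around them cover $U$. ∎

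**Lemma 5.** There is an integer $k\le(1+C\lambda^{-1/8}\ln\lambda)W$ such that every $G\in\mathcal R(a)$ satisfies
$$
\sigma_{k+1}\le(1+C\lambda^{-1/4})\,S/\lambda .
$$

*Proof.* Assume $G(\infty)=0$.

*The analytic extension.* The function $g^\sharp B$ is holomorphic on the strip. By (2) and (5), it is bounded by $2\pi nS$. Consider
$$
(g^\sharp)'B=(g^\sharp B)'-(g^\sharp B)\,B'/B.
$$
This is bounded by $S$ at depth $0$. At depth $1$, Cauchy's estimate and $|B'/B|\le Cn$ bound it by $Cn^2S$. It is bounded and holomorphic in between, so the three-lines theorem bounds it by $S(Cn^2)^d\le CS$ for $d\le\delta/2$. Since $1/|B|$ increases with depth, vertical integration gives the first of the two bounds
$$
|g^\sharp-\bar g_\pm|\le\frac{CSd}{|B|}\quad(d\le\delta/2),\qquad |g^\sharp-\bar g_\pm|\le\frac{CnS}{|B|}\quad(\text{all }d). \tag{9}
$$
The second follows from $|g^\sharp B|,|g_\pm|\le2\pi nS$.

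*The Blaschke product.* Apply Lemma 2 to each component of $U$ with $\Omega=C_1J$, and let $b_0$ be the product of the results. Put $b=B_2b_wb_0$. By Lemma 4, its degree $k$ is as claimed.

If $\tau_1\le\lambda+J$ and $d\le\delta/2$, then (7) gives $-\ln|B_1|\le(w+J+2)d$. For a large absolute constant $C_1$, Lemmas 2 and 3 therefore give the following bounds for $x\in U$:
$$
\begin{aligned}
|b|&\le e^{-\lambda d}&&\text{if }\tau_1\ge\lambda\text{ and }d\le\delta/2,\\
|b/B|&\le e^{-Jd}&&\text{if }\tau_1\le\lambda+J\text{ and }d\le\delta/2,\\
|b/B_2|&\le e^{-\delta J/4}&&\text{if }d\ge\delta/4 .
\end{aligned} \tag{10}
$$

*The cutoffs.* We use three functions with values in $[0,1]$.

- $\alpha(x)$ is $1$-Lipschitz, equals $1$ on $U_0$, and vanishes off $U$.
- $\chi(x)$ equals $1$ where $\tau_1\le\lambda$, vanishes where $\tau_1\ge\lambda+J$, and is linear in $\tau_1$ in between. Thus $|\chi'|\le2\lambda/J$.
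- $\rho(d)$ equals $1$ for $d\le\delta/4$, vanishes for $d\ge\delta/2$, and is linear in between.

Set $\theta=1-\alpha+\alpha\chi\rho$ and $E=b\,[(1-\theta)\bar g_\pm+\theta g^\sharp]$. The function $\theta$ vanishes near the heavy poles of $g^\sharp$, and $B_2$ cancels the light ones. So Lemma 1 applies, with no boundary error. We have
$$
|\bar\partial E|\le|b|\,\big[(1-\theta)S+|\bar\partial\theta|\,|g^\sharp-\bar g_\pm|\big],
$$
and the right side vanishes for $x\notin U$.

Suppose that $d<\delta/4$. Off $U_0$, Lemma 4 gives $\tau_1\le4$, so $\chi=1$ there. Hence $\theta=\chi$ for every $x$. By (9) and (10),
$$
|\bar\partial E|\le Se^{-\lambda d}+C(\lambda/J)\,Sd\,e^{-Jd}.
$$
The integral of this bound over $d$ is at most $S/\lambda+CS\lambda^{-5/4}$.

Suppose that $d>\delta/4$. Then $|\bar\partial\theta|\le C\sqrt\lambda$. Wherever $\bar\partial\theta\ne0$, either $d\le\delta/2$ and $\tau_1\le\lambda+J$, or $x\in U\setminus U_0$. In the second case, all heavy points are at distance at least one from $x$, so $-\ln|B_1|\le C\tau_1\le C$. In both cases, (10) gives $|b/B|\le Ce^{-\delta J/4}$. Hence
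$$
|\bar\partial E|\le C\sqrt\lambda\,nSe^{-\delta J/4}\le S\lambda^{-2}.
$$
The jump across the central line is at most $\pi Se^{-\delta J/4}$. Lemma 1 completes the proof. ∎

The next lemma moves a Blaschke product into $\mathcal R(a)$ while keeping control of its sensitivity. It does not use our assumptions on $\lambda$, and it holds for any factorization $B=B_1B_2$.

**Lemma 6.** Let $b_*$ be a Blaschke product of degree at most $n$, with simple zeros $\zeta$ at depth at least $d_0\in(0,1]$. Suppose that $|B_1(\zeta)/b_*'(\zeta)|\le\nu$ at each zero. Then some $G_0\in\mathcal R(a)$ satisfies
$$
\|G_0-B_2b_*\|_\infty+S(G_0-B_2b_*)\le Cn^2\nu/d_0^2 .
$$

*Proof.* In the variable $s$, the principal parts of $B_1/b_*$ in the right half-plane sum to
$$
r(s)=\sum_\zeta\frac{B_1(\zeta)}{b_*'(\zeta)}\,\frac{e^\zeta}{s-e^\zeta}.
$$
The poles of the proper rational function $q=B_1/b_*-r$ are therefore among those of $B_1$, counted with multiplicity. The zeros of $B_1$ cancel the poles of $q^\sharp$. A Blaschke product satisfies $b^\sharp=1/b$, so
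$$
G_0:=Bq^\sharp=B_2b_*-Br^\sharp\in\mathcal R(a).
$$
For imaginary $s$, we have $|s-e^\zeta|\ge\max(|s|,|e^\zeta|)\sin d_0$. Thus $|r|+|sr'|\le Cn\nu/d_0^2$ on the imaginary axis. The claim follows from $|B|=1$ there and $S(B)\le n$. ∎

**Lemma 7.** There exist $G_0\in\mathcal R(a)$ and $k\ge(1-C\lambda^{-1/8}\ln\lambda)W$ such that $S(G_0)\le\lambda+CM$ and $|\sigma_j(G_0)-1|\le1/\lambda$ for all $j\le k$.

*Proof.* If $\mathcal H$ is empty, take $G_0=B$. Otherwise, let $v=\max(w-C_2J,0)$, where $C_2$ is a large absolute constant, and put $b=B_2b_v$.

Off $U$, Lemma 4 gives $\tau_1\le4e^{-\operatorname{dist}(x,U)}$. Hence $\int(w-v)\le CJ|U|$. Since $|U|\ge1$, Lemmas 3 and 4 show that $k=\deg b\ge W-CJ|U|$, which is as claimed. They also give $S(b)\le\sup(\tau_2+v+CJ)\le\lambda+CM$.

At a zero of $b_v$ with real part $\xi$, we have $v(\xi)=w(\xi)-C_2J$. By (7),
$$
-\ln|B_1|\ge\tau_1(\xi)\sin\delta\ge\delta\,(w(\xi)-1).
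$$
For large $C_2$, Lemma 3(ii) then gives $|B_1/b_v'|\le e^{-\delta J}$ at that zero. Also, $\deg b_v\le\frac1\pi\int\tau=n$.

Lemma 6 now gives $G_0\in\mathcal R(a)$ with
$$
\|G_0-b\|_\infty+S(G_0-b)\le Cn^2\lambda e^{-\delta J}\le1/\lambda .
$$
The first $k$ singular values of $b$ equal one, so Weyl's inequality finishes the proof. ∎

*Proof of Theorem 3.* We use the inequality $W_a(t\lambda)\le tW_a(\lambda)$, valid for $t\ge1$.

Suppose that $\kappa(G)\le K$. Apply Lemma 5 with $\lambda=(1+C(K/\epsilon)^{-1/4})K/\epsilon$. It gives $\sigma_{k+1}\le\epsilon S/K\le\epsilon\sigma_1$ for some $k\le(1+o(1))W_a(K/\epsilon)$. This is the upper bound.

For the lower bound, fix $\eta\in(0,1/4)$ with $\epsilon(1+\eta)<1$. Take $G_0$ and $k$ from Lemma 7 with $\lambda=(1-2\eta)K/\epsilon$. For large $n$, the system $G_1=\epsilon(1+\eta)G_0$ satisfies
$$
\sigma_1(G_1)<1,\qquad \sigma_k(G_1)>\epsilon,\qquad S(G_1)\le(1-\eta)K.
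$$
By continuity, there is $t\in[0,2]$ for which
$$
G=G_1+t\,\frac{2a_1}{s+a_1}\in\mathcal R(a) \tag{11}
$$
has $\sigma_1(G)=1$. Then $\kappa(G)\le(1-\eta)K+2\le K$. The added term has Hankel rank one, so
$$
\operatorname{rank}_\epsilon(G)\ge k-1\ge(1-2\eta-o(1))\,W_a(K/\epsilon)-1.
$$
Since $|\tau'|\le\tau$, we have $W_a(\lambda)\ge c\min(n,\lambda)\to\infty$, so the last $-1$ is negligible. All estimates are uniform in $a$ and $K$. Letting $\eta\to0$ completes the proof. ∎

## E Proof of Theorem 4

For HOPE, $\tau=n\operatorname{sech}x$. When $\lambda\le n$, splitting the integral at $|x|=\operatorname{arccosh}(n/\lambda)$ gives $W_{(1,\dots,1)}(\lambda)=n\Psi(\lambda/n)$. When $\lambda\ge n$, both sides equal $n$.

*Part (c).* By concavity,
$$
\min\{\tau(x),\lambda\}\ge\frac1n\sum_j\min\{n\operatorname{sech}(x-\ln a_j),\lambda\}.
$$
Integration gives $W_a(\lambda)\ge n\Psi(\lambda/n)$, and Theorem 3 gives the comparison of ranks.

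*Parts (a) and (b).* Theorem 3 covers $K\ge(\ln n)^6$, so assume $3\le K<(\ln n)^6$. In this range,
$$
n\Psi\Big(\frac K{\epsilon n}\Big)=(1+o(1))\,\frac{2K}{\pi\epsilon}\ln n .
$$
Theorem 1(a) with $T=1$ gives the upper bounds in both parts.

For the lower bounds, let $1\le\Omega\le(\ln n)^7$ and $X=\ln n-8\ln\ln n$. Let $b_*$ have a zero at each point of $(\pi/\Omega)\mathbb Z\cap[-X,X]$. Its degree is $k=(1+o(1))(2\Omega/\pi)\ln n$, and $S(b_*)\le\Omega+1$. At each zero $t$, (7) gives
$$
-\ln|B(t)|\ge ne^{-X}=(\ln n)^8,\qquad -\ln|b_*'(t)|\le\ln2+\sum_{j\ne0}\ell_{\pi/2}\Big(\frac{\pi j}\Omega\Big)\le\ln2+\frac{\pi\Omega}2 .
$$
For large $n$, Lemma 6 thus applies with $B_1=B$, $d_0=1$ and $\nu=n^{-3}$. It produces a HOPE system $G_0$ with $S(G_0)\le\Omega+1+o(1)$ whose first $k$ singular values are $1+o(1)$.

For (b), take $\Omega=1$. Then $\kappa(G_0)\le2+o(1)$ and $\operatorname{rank}_\epsilon(G_0)\ge(2/\pi-o(1))\ln n$.

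For (a), take $\Omega=(1-2\eta)K/\epsilon$, and form $G$ from $G_0$ as in (11). Since $K\to\infty$, we again have $\kappa(G)\le K$ and $\operatorname{rank}_\epsilon(G)\ge k-1$. Letting $\eta\to0$ completes the proof. ∎
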